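# A short proof that hereditary advanced elementary formal systems are PAC learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Advanced elementary formal systems (AEFSs) are logic programs over strings with a stratified form of negation. Lange, Grieser, and Jantke proved that hereditary AEFSs are polynomial-time PAC learnable once four syntactic parameters are bounded.

We give a short, self-contained proof of this theorem. It rests on two observations. Up to its constant words, a system has only finitely many possible shapes. Moreover, each step in the definition of its semantics commutes with restriction to a subword-closed set. Reduced systems, the analysis of derivations, and earlier results on systems without negation are not needed.

In addition, we show that the number of examples can be taken logarithmic in their length and independent of the alphabet.

**Keywords:** Elementary formal systems; Stratified negation; PAC learning; Sample compression

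## 1. Introduction and motivation

Elementary formal systems (EFSs), which go back to Smullyan [11], define languages by means of rules about strings. Lange, Grieser, and Jantke [7] added a restricted kind of negation and called the resulting programs advanced elementary formal systems (AEFSs). For instance, the predicate $p$ in Fig. 1 holds for exactly those non-empty words that are not of the form $(ab)^i(ba)^i$.

| | AEFS | Skeleton |
|---|---|---|
| 1. | $p(x)\leftarrow \text{not } q(x)$ | $p(x)\leftarrow \text{not } q(x)$ |
| 2. | $q(abba)$ | $q(\diamond)$ |
| 3. | $q(ab\,x\,ba)\leftarrow q(x)$ | $q(\diamond\, x\,\diamond)\leftarrow q(x)$ |

**Fig. 1.** An AEFS and its skeleton.

Miyano, Shinohara, and Shinohara [9] showed that hereditary EFSs are polynomial-time learnable in Valiant's [12] PAC model, provided one bounds the number of rules, the number of variable occurrences in a head, the number of atoms in a body, and the arity. The main theorem of [7], Theorem 13 there, extends this result to AEFSs.

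The proof in [7], which is the only one we know of, verifies a learnability criterion due to Blumer et al. [3] and Natarajan [10] by means of four lemmata. The first analyses reduced systems by tracing derivations, separately for positive and negative examples. The second bounds the dimension of the class, using counting arguments from [9]. The third builds a membership test by a recursion that calls the decision procedure of [9]. The fourth counts patterns, heads, bodies, and rules, again using [9], in order to find a consistent hypothesis.

In the present paper, we treat a whole system as a *skeleton* whose holes are filled with words (cf. Fig. 1). There are only finitely many skeletons, and this fact replaces both counts. We then read the definition of the semantics over the subwords of the examples. This gives the membership test, and it also shows that a rule can be deleted if one of its constant words occurs in no example. Hence reduced systems disappear, and negative examples need no separate treatment. The proof uses only the definitions.

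Several of the underlying ideas are due to others. The plan of searching among systems built from subwords of the examples, and the insight that heredity confines a computation to these subwords, come from [9] and [7]. Bottom-up evaluation over a finite universe is standard for stratified Datalog (cf. e.g. [1]). The subwords of the input serve as such a universe in Freydenberger and Peterfreund [4]. Finitely many formulas with parameters taken from the vicinity of the examples are used, in another setting, by Grohe and Ritzert [6]. Our two probability estimates are the Occam argument of Blumer et al. [2] and the compression argument of Littlestone and Warmuth [8], and we give both in full.

## 2. Advanced elementary formal systems

This section recalls the framework of [7].

### 2.1. Preliminaries

Fix a finite alphabet $\Sigma$. We write $\Sigma^+$ for the set of non-empty words and $\Sigma^{\le n}$ for the set of those of length at most $n$. *Subwords* are contiguous and non-empty. A set $W\subseteq\Sigma^+$ is *closed* if it contains all subwords of its members.

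A *pattern* is a non-empty string of characters and variables. An *atom* is an expression $q(\pi_1,\dots,\pi_j)$, where $q$ is a $j$-ary predicate symbol and the *arguments* $\pi_i$ are patterns. It is *ground* if it contains no variables.

An *ordinary rule* $A\leftarrow B_1,\dots,B_j$, with $j\ge0$, consists of an atom $A$, its *head*, and a list of atoms, its *body*. Its *ground instances* arise by substituting non-empty words for its variables. For a set $\Gamma$ of ordinary rules, $G(\Gamma)$ denotes the set of their ground instances.

Let $G$ be a set of ground rules and $I$ a set of ground atoms. In one *round*, we add to $I$ the heads of all rules in $G$ whose body atoms are already present. By $\mathrm{cl}(G,I)$ we denote the set of atoms that are present after finitely many rounds.

### 2.2. Systems and their languages

A system consists of an alphabet, a finite set of predicate symbols, and a finite set of rules over them. It is an *EFS* if all its rules are ordinary.

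**Definition 1** (Lange et al. [7]). The AEFSs $S$ over a given alphabet, together with their semantics $\mathrm{Sem}(S)$, are generated by the following steps.

1. Take an EFS with rule set $\Gamma$. Its semantics is $\mathrm{cl}(G(\Gamma),\emptyset)$.
2. Unite two AEFSs $S_1,S_2$ that share no predicate symbol. The semantics is $\mathrm{Sem}(S_1)\cup\mathrm{Sem}(S_2)$.
3. Add to an AEFS $S_1$ a new predicate symbol $q'$ and a *negative rule* $q'(x_1,\dots,x_j)\leftarrow\text{not }q(x_1,\dots,x_j)$, where $q$ belongs to $S_1$. The semantics consists of $\mathrm{Sem}(S_1)$ and all ground atoms $q'(\bar u)$ with $q(\bar u)\notin\mathrm{Sem}(S_1)$.
4. Add to an AEFS $S_1$ an EFS with rule set $\Gamma$, none of whose head predicate symbols belongs to $S_1$. The semantics is $\mathrm{cl}(G(\Gamma),\mathrm{Sem}(S_1))$.

We call a way of generating $S$ a *construction* of $S$. As usual for stratified programs, and as the notation of [7] presupposes, all constructions of $S$ give the same semantics. The side conditions above concern predicate symbols only. Thus, *a construction remains valid if ordinary rules are deleted or their patterns are changed.*

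For a unary predicate symbol $p$, let $L(S,p)=\{w\mid p(w)\in\mathrm{Sem}(S)\}$.

**Definition 2** (cf. [7,9]). An AEFS is *hereditary* if, in each rule, every argument in the body is a subword of an argument of the head. The class $h\text{-AEFS}(m,k,t,r)$ consists of the hereditary AEFSs that have

1. at most $m$ rules,
2. at most $k$ variable occurrences in each head,
3. at most $t$ atoms, negated or not, in each body, and
4. only predicate symbols of arity at most $r$.

By $\mathcal L(h\text{-AEFS}(m,k,t,r))$ we denote the class of all languages $L(S,p)\subseteq\Sigma^+$ defined by such systems. As in [7], the alphabet of $S$ may be any finite superset of $\Sigma$.

## 3. Learning of AEFSs

### 3.1. Notions and notations

An *example* for a language $L$ is a word labelled according to its membership in $L$. A language is *consistent* with a sequence of examples if it agrees with all their labels. Given a distribution on words, the *error* of a language is the probability of its symmetric difference with $L$.

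**Definition 3** (Valiant [12]; cf. [7]). A language class is *polynomial-time PAC learnable* if there are an algorithm and a polynomial $g$ with the following properties.

1. The algorithm maps a sequence of examples to a hypothesis, in time polynomial in the length of its input.
2. Let $L$ be a language in the class with a representation of length at most $s$, let $n\ge1$, and let $0<\varepsilon,\delta<1$. Given at least $g(1/\varepsilon,1/\delta,n,s)$ examples for $L$, drawn independently from any distribution on $\Sigma^{\le n}$, the algorithm outputs a hypothesis of error less than $\varepsilon$ with probability at least $1-\delta$.

### 3.2. Probably approximately correct learning

**Theorem 1** (Lange et al. [7, Theorem 13]). *For all $m,k,t,r\in\mathbb N$, the class $\mathcal L(h\text{-AEFS}(m,k,t,r))$ is polynomial-time PAC learnable, with hypotheses from $h\text{-AEFS}(m,k,t,r)$.*

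**Proof.** Put $\mathcal H=h\text{-AEFS}(m,k,t,r)$ and $c=m(t+1)r(k+1)$. We may assume $m,r\ge1$, since otherwise no non-empty language is definable.

We always call the defining predicate symbol $p$. After discarding unused symbols and renaming, we may assume that all predicate symbols come from a fixed list of $m(t+1)+1$ names. Every variable of a hereditary rule occurs in its head, so we may also assume that all variables are among $x_1,\dots,x_k$.

A *block* is a maximal non-empty run of characters within a pattern. The *skeleton* of a system in $\mathcal H$ is the list of its rules with each block replaced by a *hole* $\diamond$. The proof uses two lemmata.

**Lemma 1.** *The systems in $\mathcal H$ have only finitely many skeletons, each with at most $c$ holes.*

**Proof.** A system contains at most $m(t+1)r$ occurrences of patterns. By heredity, each pattern has at most $k$ variable occurrences, and hence at most $k+1$ blocks. So a skeleton has at most $c$ holes, and it is an expression of bounded length over a fixed finite set of symbols. $\square$

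Next, let $W$ be closed. A ground atom or rule is *over $W$* if all its arguments lie in $W$. For a set $I$ of ground atoms or rules, let $I|_W$ be the set of its members over $W$. To *evaluate a system over $W$* means to follow its construction as in Definition 1, using $G(\Gamma)|_W$ in place of $G(\Gamma)$ in steps 1 and 4, and using only tuples $\bar u$ of words from $W$ in step 3.

**Lemma 2.** *Evaluating a hereditary AEFS $S$ over a closed set $W$ yields $\mathrm{Sem}(S)|_W$.*

**Proof.** By induction on the construction, it suffices to see that each step commutes with restriction to $W$. This is clear for step 2. It holds for step 3 because $q'(\bar u)$ and $q(\bar u)$ have the same arguments. For steps 1 and 4, we need
$$\mathrm{cl}(G(\Gamma),I)|_W=\mathrm{cl}\bigl(G(\Gamma)|_W,\;I|_W\bigr).$$
In a ground instance of a hereditary rule, every argument in the body is a subword of an argument of the head. Hence, if the head is over $W$, so is the whole instance. By induction on the rounds, the two closures therefore contain the same atoms over $W$ after each round. The right-hand one contains no other atoms. $\square$

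Let $K$ be the number of skeletons; it depends only on $m,k,t,r$. For each skeleton, fix a construction of one system that has it. Negative rules have no holes. So every way of filling the holes with words from $\Sigma^+$ gives an AEFS over $\Sigma$, with the corresponding construction, that respects the four bounds of Definition 2.

For a non-empty finite set $W\subseteq\Sigma^+$, there are at most $K|W|^c$ fillings of skeletons with words from $W$. Let $\mathcal C(W)\subseteq\mathcal H$ be the set of the hereditary ones. The following learner has the finite list of skeletons and their constructions built in.

> **Algorithm $A$.** Given a non-empty sequence $T$ of examples, let $W$ be the set of all subwords of the words in $T$. Evaluate each $S\in\mathcal C(W)$ over $W$, and output the first one for which $L(S,p)$ is consistent with $T$. If there is none, output the system without rules.

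By Lemma 2, the evaluation does decide consistency. It remains to verify three claims.

*(1) $A$ runs in polynomial time.* Let $\ell$ be the total length of the words in $T$. Then $|W|\le\ell^2$, so there are at most $K\ell^{2c}$ fillings, each of length $O(\ell)$. Heredity is tested by string matching.

An evaluation consists of a bounded number of steps. In a rule instance over $W$, the value of each variable is a subword of an argument and thus lies in $W$. Hence all instances over $W$ are found by trying at most $m|W|^k$ substitutions. A closure becomes stable after at most that many rounds, since each productive round adds the head of one of these instances. A negation step inspects at most $|W|^r$ tuples, and a union merges two sets of polynomial size.

*(2) If $T$ consists of examples for $L(S,p)$ with $S\in\mathcal H$, then $A$ finds a consistent system.* Delete from $S$ every rule that has a block outside $W$. Only ordinary rules are affected, and all remaining blocks lie in $W$. So the result $S'$, regarded as a system over $\Sigma$, belongs to $\mathcal C(W)$.

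A block of a rule is a subword of an argument in every instance of that rule. Since $W$ is closed, the deleted rules have no instances over $W$. Thus $S$ and $S'$, with the construction inherited from $S$, have the same evaluation over $W$. By Lemma 2, $L(S',p)\cap W=L(S,p)\cap W$, and so $L(S',p)$ is consistent with $T$.

*(3) Polynomially many examples suffice.* Let $T$ consist of $N$ independent examples from $\Sigma^{\le n}$. By (2), the output is a consistent member of $\mathcal C(\Sigma^{\le n})$. This set does not depend on $T$, and it has at most $K(|\Sigma|+1)^{cn}\le Ke^{c|\Sigma|n}$ members.

A fixed hypothesis of error at least $\varepsilon$ is consistent with $T$ with probability at most $(1-\varepsilon)^N\le e^{-\varepsilon N}$. Hence $A$ fails with probability at most $Ke^{c|\Sigma|n-\varepsilon N}$. This is at most $\delta$ whenever
$$N\ge\frac1\varepsilon\Bigl(c|\Sigma|n+\ln\frac K\delta\Bigr).$$
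The right-hand side is polynomially bounded in $1/\varepsilon$, $1/\delta$, and $n$, which proves Theorem 1. $\square$

The estimate in (3) ignores that $A$ copies its blocks from the examples. Naming a block by its position gives a better bound for the same learner.

**Theorem 2.** *With $K$ and $c$ as above, Algorithm $A$ achieves error less than $\varepsilon$ with probability at least $1-\delta$ whenever*
$$N\ge\frac2\varepsilon\Bigl(c\ln\frac{2cn^2}{\varepsilon}+\ln\frac K\delta\Bigr).$$

**Proof.** A *description* consists of a skeleton and, for each hole, a triple $(i,a,b)$ with $1\le i\le N$ and $1\le a\le b\le n$. The triple prescribes filling the hole with characters $a$ through $b$ of the $i$th example. There are at most $K(Nn^2)^c$ descriptions, and every member of $\mathcal C(W)$ has one.

Fix a description, and condition on the at most $c$ examples it mentions. If a position is out of range or the filling is not hereditary, the description yields no hypothesis. Otherwise, it yields a hypothesis that is now fixed. If this hypothesis has error at least $\varepsilon$, it is consistent with the remaining examples with probability at most $e^{-\varepsilon(N-c)}\le e^{c-\varepsilon N}$.

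By (2) and the union bound, $A$ therefore fails with probability at most
$$K(eNn^2)^c\,e^{-\varepsilon N}\;\le\;K\Bigl(\frac{2cn^2}{\varepsilon}\Bigr)^{c}e^{-\varepsilon N/2}\;\le\;\delta .$$
The first inequality follows from $ex\le e^x$ with $x=\varepsilon N/(2c)$. $\square$

In general, the logarithmic dependence on $n$ cannot be avoided. The four rules $p(u)$, $p(xu)$, $p(uy)$, and $p(xuy)$ define the set of all words containing a given word $u$. For $|\Sigma|\ge2$, these sets have VC dimension of order $\log n$ on words of length $n$ (cf. [5, Theorem 1.8]). For fixed small $\varepsilon$ and $\delta$, every learner needs a number of examples at least proportional to the VC dimension (cf. [3]).

## 4. Conclusions

The PAC learnability of bounded hereditary AEFSs follows from the finiteness of the set of skeletons and from evaluation over a closed set of words. Each fact is used twice. The first bounds both the search space and the number of examples. The second provides both the consistency test and the existence of a consistent hypothesis. Negation needs almost no extra work, because a negative rule contains no constant word and leaves its arguments unchanged.

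For fixed $m,k,t,r$, the same learner needs only $O\bigl(\varepsilon^{-1}\log(2n/(\varepsilon\delta))\bigr)$ examples, whatever the alphabet. As in [7], the degree of the polynomial bounding its running time depends on the four parameters.
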